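# An Elementary Proof of the Coverage Bound for Bootstrap Confidence Regions of Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mammen and Polonik (2013) bounded the coverage error of smooth bootstrap confidence regions for a density level set. We give a short proof whose only probabilistic inputs are the inequalities of Chebyshev and Bernstein. One coupling is used twice. It compares the bootstrap sample with a sample from the true density, and after a local tilt of that density it shows that the maximal estimation error rarely falls into a given short interval. The resulting bound dispenses with several terms of the original rate. It also makes explicit a bias estimate that the original proof uses but that does not follow from the stated hypotheses. An example shows that some condition of this kind is necessary under oversmoothing.

*AMS subject classifications.* Primary 62G07, Secondary 62G09, 62G15.

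*Keywords and phrases.* Level sets, smooth bootstrap, anti-concentration, coupling, change of measure.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous density $f$ on $\mathbb R^d$. For a level $\lambda>0$ put
$$C=\{f\ge\lambda\},\qquad C^-=\{f>\lambda\},\qquad \partial C=\{f=\lambda\}.$$
Throughout, $C$ is compact and nonempty. Given an estimator $\widehat f$ and a threshold $\widehat b_n\ge0$, one hopes to enclose the level set between two level sets of $\widehat f$. This succeeds on the event
$$H=\Big\{\{\widehat f>\lambda+\widehat b_n\}\subset C^-\ \text{ and }\ C\subset\{\widehat f\ge\lambda-\widehat b_n\}\Big\}.\tag{1.1}$$
The problem is to show that $P(H)$ is close to a prescribed $1-\alpha\in(0,1)$. Theorem 3.1 of Mammen and Polonik (2013), cited below as MP, does this with a rate when $\widehat f$ is a kernel estimator and $\widehat b_n$ is a smooth bootstrap quantile. All statements about MP refer to the manuscript dated November 30, 2012.

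The difficulty is that no limit law is available for $\sup_{\partial C}|\widehat f-f|$. One has to show directly that this supremum puts little mass on short intervals, and that the bootstrap reproduces it up to the length of such an interval. MP obtain these facts by modifying two proofs of Neumann (1998), and they control increments by an empirical process inequality of Alexander (1984).

We prove both facts from scratch. The idea for the first is to find the first cube, in a fixed order, on which the estimation error exceeds $t$, and to move a little probability mass towards it. That cube then becomes the first on which the error exceeds $t+\delta$. Since the change is essentially local, the likelihood ratio stays close to one, so the two exceedance probabilities nearly agree. No Gaussian approximation, Poissonization or chaining is involved.

One correction to the statement is unavoidable. Formula (3.8) of MP says that the bias of $\widehat f$ at bandwidth $h$ has increments $O(h^2|x-y|)$. This holds if $f$ has Lipschitz second derivatives, but it does not follow from the assumed twice differentiability. We work under the stated hypotheses alone and keep the bias increment as a separate term. This gives the rate of MP whenever their (3.8) holds, and with no extra smoothness whenever $nh^{d+4}=O(\log n)$. Without any such restriction the original assertion is false.

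Section 2 collects the tools, Section 3 proves the theorem, and Section 4 gives the counterexample. All lemmas are proved in the Appendix.

The closest later work is Qiao and Polonik (2019), who bootstrap the supremum over the estimated contour, assume four derivatives, and also rely on Neumann's results. Chen et al. (2017) treat level sets of the smoothed density by Gaussian approximation, along the lines of Chernozhukov et al. (2014). Chernozhukov et al. (2026) prove an anti-concentration inequality for maxima of general bounded sums by symmetrization and an estimate on the discrete cube. Several ingredients below have earlier sources. The overall reduction is that of MP. Pairing the two samples and dividing space into cubes go back to Neumann (1998). Bounding interval probabilities by coupling with a perturbed law is the method of Chatterjee (2019), where it yields probabilities bounded away from one. Local changes of measure are familiar from scan statistics (Siegmund and Yakir, 2000). What we add is the combination of a local tilt with a first exceedance decomposition, which gives a bound proportional to the length of the interval.

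## 2 Bounds for coverage probabilities and kernel estimators

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $\mathbb R^d$, taken entrywise for gradients and Hessians. The relation $a\lesssim b$ means that $a\le cb$ for all large $n$, with a nonrandom constant $c$ independent of $n$. A *sample* consists of $n$ independent observations, and $P_p$ is the law of a sample from the density $p$.

### 2.1 A non-asymptotic bound for the coverage probability

Let $Z$ be a random variable with distribution function $F$. Let $F^*$ be a random distribution function, and let $\widehat b_n$ be a random variable with
$$F^*(\widehat b_n-)\le1-\alpha\le F^*(\widehat b_n).\tag{2.1}$$
For events $G,H$ and numbers $\gamma,\tau>0$ we use the following conditions.

**Conditions (R):**

(R1) $P(t\le Z\le t+\gamma)\le\tau$ for all $t$.

(R2) On $G$, we have $\sup_t|F^*(t)-F(t)|\le\tau$.

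(R3) On $G$, the inequality $Z+\gamma\le\widehat b_n$ implies $H$, and $H$ implies $Z\le\widehat b_n$.

**Lemma 2.1** *Under conditions (R),* $\ |P(H)-(1-\alpha)|\le2\tau+P(G^{\complement})$.

### 2.2 A coupling for controlling (R2)

Put $\ell=\log n$. We start with a standard type of uniform bound.

**Lemma 2.2** *Let $n\ge2$ and $r>0$. Let $\psi$ vanish outside $[-2,2]^d$, with $\|\psi\|\le1$ and Lipschitz constant at most $n^2$. Let $(Y_i,I_i)$, $i\le n$, be i.i.d. in $\mathbb R^d\times\{0,1\}$, and suppose that the measure $P(Y_1\in\cdot\,,I_1=1)$ has a density bounded by $a$. Then $S(x)=\sum_iI_i\,\psi((x-Y_i)/r)$ satisfies*
$$\|S-ES\|\le c\,\big(\sqrt{a\,nr^d\,\ell}+\ell\big)$$
*with probability at least $1-n^{-2}$, where $c$ depends only on $d$.*

Now let $K$ be a Lipschitz probability density supported in $[-1,1]^d$. For a bandwidth $h$ and a sample $Y$ write
$$K_h(x)=h^{-d}K(x/h),\qquad N=nh^d,\qquad \widehat f_Y(x)=\frac1n\sum_{i=1}^nK_h(x-Y_i).$$

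**Lemma 2.3** *For bounded densities $p$ and $q$, one can construct a sample $Y$ from $p$ and a sample $Y'$ from $q$ such that, with probability at least $1-2n^{-2}$,*
$$\big\|\widehat f_{Y'}-\widehat f_Y-K_h*(q-p)\big\|\le c\,\Big(\sqrt{\|q-p\|\,\ell/N}+\ell/N\Big).$$
*Here $c$ depends only on $K$ and $d$.*

### 2.3 A change of measure for controlling (R1)

The next lemma is the main step. It takes the place of Proposition 3.1 of Neumann (1998), and it comes from applying Lemma 2.3 to $f$ and a local tilt of $f$.

**Lemma 2.4** *Let $f$ be bounded, $h\to0$ and $N/\ell\to\infty$. For a sample $X$ from $f$ put $Z=\sup_{\partial C}|\widehat f_X-f|$. Then, uniformly in $t\in\mathbb R$ and $\delta\ge\ell/N$,*
$$P(t\le Z\le t+\delta)\lesssim\delta\sqrt{N\ell}.$$

## 3 Confidence sets for density level sets via the smooth bootstrap

Let $\widehat f=\widehat f_X$ be the kernel estimator with bandwidth $h$, and let $\widehat f_g$ be the estimator from the same data with bandwidth $g$. Given the data, draw a sample $X^*$ from $\widehat f_g$. For a sequence $\beta_n>0$ set
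$$\widehat\Delta_n=\{|\widehat f-\lambda|\le\beta_n\},\qquad Z^*=\sup_{\widehat\Delta_n}|\widehat f_{X^*}-\widehat f_g|,$$
with $\sup\emptyset=0$. Let $F^*$ be the conditional distribution function of $Z^*$, and let $\widehat b_n$ satisfy (2.1). This includes every choice of quantile allowed in (3.3) of MP. The event $H$ is given by (1.1), and $\Delta(\delta)=\{|f-\lambda|\le\delta\}$.

The following are the hypotheses of Theorem 3.1 of MP.

**(A) Assumptions:**

(*A.i*) The density $f$ is bounded, Lipschitz and twice differentiable.

(*A.ii*) For some $\epsilon_0,\delta_0>0$ we have $|\nabla f|>\epsilon_0$ on $\Delta(\delta_0)$.

(*A.iii*) The kernel $K$ is a symmetric $C^2$ probability density supported in $[-1,1]^d$.

(*A.iv*) $\|\nabla^2\widehat f_g-\nabla^2f\|=O_P(\epsilon_n)$.

(*A.v*) $\sqrt{\ell/N}+h^2=o(\beta_n)$ and, with $\alpha_n=g^2+\sqrt{\ell/(ng^d)}$,
$$\rho_n=\ell\,\Big[\sqrt{\frac{\ell}{nh^{d+2}}}+\frac{\beta_n}h+h+\sqrt{\alpha_n}+\sqrt{h^d\ell}+\sqrt{\frac{nh^{d+4}(\epsilon_n^2+\beta_n^2)}{\ell}}+\Big(\frac{\ell}{N}\Big)^{1/4}\Big]\to0.$$

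Denote the bias and its largest increment at scale $\beta_n$ by
$$B=K_h*f-f,\qquad\omega_n=\sup_{|x-y|\le\beta_n}|B(x)-B(y)|,$$
and put
$$r_n=\ell\,\Big(\frac{\beta_n}h+\sqrt{\alpha_n}\Big)+\sqrt{nh^{d+4}\ell}\;(\epsilon_n+\beta_n).$$
Note that $r_n\le2\rho_n$.

**Theorem 3.1** *Under (A),*
$$|P(H)-(1-\alpha)|=O\big(r_n+\omega_n\sqrt{N\ell}\big).\tag{3.1}$$
*The right-hand side is $O(r_n)$, and hence $O(\rho_n+n^{-L})$ for every $L>0$, in each of the following cases:*

*(a)* $\ \omega_n=O\big(h^2(\beta_n+\epsilon_n)\big)$;

*(b)* $\ nh^{d+4}=O(\log n)$.

**Remarks.** (i) The estimate (3.8) used by MP gives $\omega_n=O(h^2\beta_n)$, so it falls under (a). Case (a) also holds if $\nabla^2f$ is Lipschitz, or if $\nabla^2f$ is Hölder of order $\mu<1$ and $g^\mu\lesssim\epsilon_n$. To see this, apply (3.2) below to $f(\cdot+x-y)-f$ and use $\beta_n\le h\le g$ (Lemma 3.2).

(ii) The rate $r_n$ can be of smaller order than $\rho_n$. For $d=1$, $h=n^{-1/5}$, $g=n^{-1/7}$, $\beta_n=h^2\ell$ and $\epsilon_n=g\sqrt\ell$, we have $r_n\asymp n^{-1/7}\ell$, whereas $\rho_n\ge n^{-1/10}$.

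We record some consequences of (A). By (*A.v*), both bandwidths tend to zero, $\beta_n=o(h)$, and both $N/\ell$ and $ng^d/\ell$ tend to infinity. Since $\nabla^2\widehat f_g$ is bounded, (*A.iv*) forces $\|\nabla^2f\|<\infty$. Taylor's formula and the symmetry of $K$ give, for twice differentiable $u$,
$$\|K_r*u-u\|\lesssim r^2\|\nabla^2u\|.\tag{3.2}$$
Let $W=(K_h*\widehat f_g-\widehat f_g)-B$ be the error with which the bootstrap estimates the bias.

**Lemma 3.2** *Under (A), we have $h=o(g)$, and $\|W\|\lesssim h^2(\epsilon_n+\beta_n)$ with probability at least $1-n^{-2}$.*

The bound $\|W\|=O_P(h^2\epsilon_n)$ is immediate from (3.2). The lemma is needed only because an $O_P$ statement supplies no rate for the exceptional probability.

**Proof of Theorem 3.1.** We apply Lemma 2.1 to $Z=\sup_{\partial C}|\widehat f-f|$. Let $G$ be the event that
$$\|\widehat f-f\|\le\beta_n,\qquad\|\widehat f_g-f\|\le c\,\alpha_n,\qquad\|W\|\le c\,h^2(\epsilon_n+\beta_n),\tag{3.3}$$
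$$\|\nabla(\widehat f-K_h*f)\|\le c\,h^{-1}\sqrt{\ell/N}.\tag{3.4}$$
For a suitable $c$ we have $P(G^\complement)=O(n^{-2})$. This follows from (3.2), Lemma 3.2, and Lemma 2.2 applied with $I_i=1$ to fixed multiples of $K$ and its first partial derivatives. With large constants $c_0$ and $c_1$, chosen in this order, put
$$\gamma=c_0\Big[\Big(\frac{\beta_n}h+\sqrt{\alpha_n}\Big)\sqrt{\frac\ell N}+h^2(\epsilon_n+\beta_n)+\omega_n\Big],\qquad\tau=c_1\gamma\sqrt{N\ell}.$$
Thus $\tau=c_0c_1(r_n+\omega_n\sqrt{N\ell})$. For large $n$ we have $\beta_n/h\ge\sqrt{\ell/N}$, so $\gamma\ge\ell/N$ and $\tau\ge n^{-1/2}$. Terms of order $n^{-2}$ are therefore negligible.

*Verification of (R1).* This is Lemma 2.4 with $\delta=\gamma$.

*Reduction to the contour.* Every $x\in\Delta(2\beta_n)$ lies within distance $2\beta_n/\epsilon_0$ of $\partial C$. To see this, use the device of Ekeland (1974): let $y$ minimize $|f(y)-\lambda|+\epsilon_0|y-x|$. The minimum is at most $2\beta_n$, so $y\in\Delta(\delta_0)$ and $|y-x|\le2\beta_n/\epsilon_0$. If $f(y)\ne\lambda$, then by (*A.ii*) a small step along $\nabla f(y)$ or $-\nabla f(y)$ would lower the minimum. Hence $y\in\partial C$.

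Under (3.4), the function $\widehat f-f=(\widehat f-K_h*f)+B$ changes between $x$ and $y$ by at most a constant times $(\beta_n/h)\sqrt{\ell/N}+\omega_n$. So every sample satisfying (3.4) also satisfies
$$Z\le\sup_D|\widehat f-f|\le Z+\gamma/2\qquad\text{whenever }\ \partial C\subset D\subset\Delta(2\beta_n).\tag{3.5}$$

*Verification of (R2).* Fix data in $G$. By (3.3), $\partial C\subset\widehat\Delta_n\subset\Delta(2\beta_n)$. Lemma 2.3 with $p=f$ and $q=\widehat f_g$ couples a new sample $Y$ from $f$ with the bootstrap sample $X^*$. Note that $K_h*(q-p)-(q-p)=W$. Hence, outside an event of conditional probability $O(n^{-2})$,
$$\big\|(\widehat f_{X^*}-\widehat f_g)-(\widehat f_Y-f)\big\|\le c'\big(\sqrt{\alpha_n\ell/N}+\ell/N\big)+\|W\|\le\gamma/2,$$
and $\widehat f_Y$ satisfies (3.4). Applying (3.5) to $Y$ with $D=\widehat\Delta_n$ gives $|Z^*-Z_Y|\le\gamma$, where $Z_Y=\sup_{\partial C}|\widehat f_Y-f|$ has distribution function $F$. Therefore, uniformly in $t$ and over $G$,
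$$F(t-\gamma)-O(n^{-2})\le F^*(t)\le F(t+\gamma)+O(n^{-2}).$$
Lemma 2.4 now gives (R2).

*Verification of (R3).* The event $H$ says that, for every $x$,
$$f(x)\le\lambda\ \Rightarrow\ \widehat f(x)\le\lambda+\widehat b_n,\qquad f(x)\ge\lambda\ \Rightarrow\ \widehat f(x)\ge\lambda-\widehat b_n.\tag{3.6}$$
Taking $x\in\partial C$ gives $Z\le\widehat b_n$. Conversely, suppose that $G$ occurs and $Z+\gamma\le\widehat b_n$. On $\Delta(2\beta_n)$, (3.6) follows from (3.5). Elsewhere it holds because $\widehat f-\lambda$ and $f-\lambda$ have the same sign, by (3.3).

*Application of Lemma 2.1.* The lemma now yields (3.1). In case (a), $\omega_n\sqrt{N\ell}\lesssim r_n$ by the definition of $r_n$. In case (b) we use $\|\nabla B\|=\|K_h*\nabla f-\nabla f\|\lesssim h$, which gives
$$\omega_n\sqrt{N\ell}\lesssim h\beta_n\sqrt{N\ell}=\sqrt{nh^{d+4}\ell}\;\frac{\beta_n}h\lesssim\ell\,\frac{\beta_n}h\le r_n.\qquad\square$$

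## 4 An example and outlook

We show that the term $\omega_n\sqrt{N\ell}$ cannot be deleted from (3.1). If the bias varies too much across $\widehat\Delta_n$, the bootstrap supremum picks up bias that is absent on the contour. This section is not used in the proof of Theorem 3.1.

**Proposition 4.1** *There is an example with $d=1$ in which (A) holds and $P(H)\to1$ along a subsequence.*

**Proof.** *The density.* Let $K$ be a $C^\infty$ kernel satisfying (*A.iii*). Let $f_0$ be a compactly supported $C^\infty$ density that equals $\lambda$ exactly at $0$ and at one other point $z$. Choose it equal to $\lambda+x$ near $0$, and affine and nonconstant near $z$. Let $\varphi$ be an odd, compactly supported $C^\infty$ function with $\varphi(x)=x^3$ near $0$. With $t_k=2^{-5^k}$, put
$$f(x)=f_0(x)+\sum_{k\ge k_0}t_k^{10}\,\varphi(x/t_k^4).$$
The series converges in $C^2$. For large $k_0$, its sum is odd, is supported close to $0$, and has derivative bounded by $1/2$. Hence $f$ is a density satisfying (*A.i*) and (*A.ii*), with $\partial C=\{0,z\}$. Let $f_k$ be the result of stopping the series at index $k$. With $t=t_k$,
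$$\|f_k''''\|\lesssim t^{-6},\qquad\|(f-f_k)''\|\lesssim t_{k+1}^2=t^{10}.\tag{4.1}$$

*The tuning parameters.* For $n=t^{-63}$ with $t=t_k$, take
$$h=t^9,\qquad g=t^8,\qquad\beta_n=\epsilon_n=t^{10}.$$
Then $N=t^{-54}$ and $\rho_n\lesssim t\ell$. For all other $n$ take $h=n^{-1/4}$, $g=n^{-1/6}$, $\beta_n=n^{-1/3}$ and $\epsilon_n=1$. Substitution verifies (*A.v*) in both cases.

Lemma 2.2 gives $\|\widehat f_g''-K_g*f''\|=O_P(\sqrt{\ell/(ng^5)})=o_P(\epsilon_n)$. The bias $\|K_g*f''-f''\|$ is always bounded, and along the subsequence it is $O(g^2t^{-6}+t^{10})=O(t^{10})$ by (3.2) and (4.1). So (*A.iv*) holds. From now on $n=t^{-63}$.

*The threshold is large.* Let $x_n=\beta_n/4$. Since $|f(x_n)-\lambda|\le3\beta_n/8$ and $\|\widehat f-f\|=o_P(\beta_n)$, we have $x_n\in\widehat\Delta_n$ with probability tending to one. On $[x_n-h,x_n+h]$ we have $f_k(x)=\lambda+x+\Lambda x^3$ with $\Lambda\ge t^{-2}$. By (3.2) and (4.1),
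$$B(x_n)=3\Lambda x_nh^2\int u^2K(u)\,du+O(h^2t^{10})\gtrsim t^{26}.$$
Given the data, $\widehat f_{X^*}(x_n)-\widehat f_g(x_n)$ has mean $B(x_n)+W(x_n)=B(x_n)+O_P(t^{28})$ and standard deviation $O_P(N^{-1/2})=O_P(t^{27})$. Chebyshev's inequality shows that $\widehat b_n\gtrsim t^{26}$ with probability tending to one.

*A smaller threshold suffices.* The bias $B$ vanishes on $\partial C$, because $f-\lambda$ is odd near $0$ and affine near $z$. Moreover $\|B\|+\|B'\|\to0$, while $|f(x)-\lambda|\gtrsim\min\{1,\operatorname{dist}(x,\partial C)\}$. Hence $|B|\le|f-\lambda|$ everywhere for large $n$. It follows that (3.6) holds as soon as $\|\widehat f-K_h*f\|\le\widehat b_n$. By Lemma 2.2, this norm is $O_P(t^{27}\sqrt\ell)=o_P(t^{26})$. $\square$

The proof of Lemma 2.4 uses no geometric property of $\partial C$ and no property of the centering. It applies to any fixed nonempty compact set on which $f$ is positive, with any bounded nonrandom centering. It may therefore also be useful for confidence bands and for levels that vary with $x$.

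## 5 Appendix

We use Bernstein's inequality in the following form (see Boucheron et al., 2013, Section 2.8). If $\xi_1,\dots,\xi_n$ are independent and centered, with $|\xi_i|\le2$ and $\sum_iE\xi_i^2\le v$, then
$$P\Big(\Big|\sum_i\xi_i\Big|>2\sqrt{vk}+2k\Big)\le2e^{-k}\qquad\text{for all }k>0.\tag{5.1}$$

### 5.1 Proof of Lemma 2.1

On $G\cap H$ we have $Z\le\widehat b_n$, so
$$F(Z)\le F(\widehat b_n-)+\tau\le F^*(\widehat b_n-)+2\tau\le1-\alpha+2\tau.$$
On $G\setminus H$ we have $Z>\widehat b_n-\gamma$, so
$$F(Z-)\ge F(\widehat b_n)-\tau\ge F^*(\widehat b_n)-2\tau\ge1-\alpha-2\tau.$$
For any distribution and any $u\ge0$, both $P(F(Z)\le u)$ and $P(F(Z-)\ge1-u)$ are at most $u$. Thus $P(G\cap H)\le1-\alpha+2\tau$ and $P(G\setminus H)\le\alpha+2\tau$. $\square$

### 5.2 Proof of Lemma 2.2

Both $S$ and $ES$ have Lipschitz constant at most $n^3/r$. At an additive cost of $\sqrt d$, we may therefore restrict $x$ to the grid $\Gamma=rn^{-3}\mathbb Z^d$.

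Let $\nu(x)$ count the $i$ with $I_i=1$ and $Y_i\in x+[-2r,2r]^d$, and let $\mu(x)=E\nu(x)\le4^da\,nr^d$. Each $i$ is counted at no more than $(5n^3)^d$ grid points, so $\sum_{x\in\Gamma}\mu(x)\le n(5n^3)^d$. For integers $k\ge1$ we claim that
$$P\big(|S(x)-ES(x)|>2\sqrt{\mu(x)k}+2k\big)\le2^{1-k}\mu(x).$$
If $\mu(x)\ge1$, this follows from (5.1). If $\mu(x)<1$, the event forces $\nu(x)\ge k$, which has probability at most $\mu(x)^k/k!\le2^{1-k}\mu(x)$. Now sum over $\Gamma$, taking the least $k$ with $2^{1-k}n(5n^3)^d\le n^{-2}$. This $k$ is $O(\ell)$. $\square$

### 5.3 Proof of Lemma 2.3

Generate independent triples $(Y_i,Y_i',I_i)$ by the usual maximal coupling. With probability $\int\min(p,q)$, set $I_i=0$ and draw $Y_i=Y_i'$ from the density proportional to $\min(p,q)$. Otherwise set $I_i=1$, and draw $Y_i$ and $Y_i'$ from the densities proportional to $(p-q)_+$ and $(q-p)_+$, respectively. Then
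$$N(\widehat f_{Y'}-\widehat f_Y)(x)=\sum_iI_iK\Big(\frac{x-Y_i'}h\Big)-\sum_iI_iK\Big(\frac{x-Y_i}h\Big).$$
The left side has mean $N\,K_h*(q-p)(x)$. After division by a constant, Lemma 2.2 applies to each sum with $a=\|q-p\|$. $\square$

### 5.4 Proof of Lemma 2.4

By enlarging the interval, it suffices to bound $P(t<Z\le t+\delta)$ for $\delta\ge T\ell/N$, where $T$ is a large constant. Put $\theta=4\delta/\lambda$. We may assume $\theta\sqrt{N\ell}\le1$, since otherwise the bound is trivial.

*First exceedances.* Tile $\mathbb R^d$ by the cubes $2h(k+[0,1)^d)$, $k\in\mathbb Z^d$, and sort them into $2^d$ classes according to $k$ modulo $2$. Let $J_1,\dots,J_m$ be the cubes of one class that meet $\partial C$. Then $m\lesssim h^{-d}\le n$, and the enlarged cubes $U_j=J_j+[-h,h]^d$ are disjoint. For a sign $\sigma=\pm1$ put
$$M_j=\sup_{\partial C\cap J_j}\sigma(\widehat f_X-f),\qquad M=\max_jM_j.$$
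The variable $Z$ is the largest of at most $2^{d+1}$ such variables $M$, so it suffices to bound $P(t<M\le t+\delta)$.

Let $A_j(t)$ be the set of samples for which $M_j>t$ and $M_i\le t$ for all $i<j$. For every $t$, the sets $A_1(t),\dots,A_m(t)$ partition $\{M>t\}$.

*The tilt.* Fix $j$. Let $\pi=\int_{U_j}f\lesssim h^d$, and define the density
$$q=f\cdot\big(1+\sigma\theta(1_{U_j}-\pi)\big).$$
For $x\in J_i$, the function $K_h(x-\cdot)$ vanishes outside $U_i$. Also $K_h*f\to\lambda$ uniformly on $\partial C$. Hence, for large $n$,
$$\sigma K_h*(q-f)=\begin{cases}\theta(1-\pi)\,K_h*f\ \ge\ 2\delta&\text{on }\partial C\cap J_j,\\[2pt]-\theta\pi\,K_h*f\ \le\ 0&\text{on }J_i,\ i\ne j.\end{cases}$$
Couple a sample $Y$ from $f$ with a sample $Y'$ from $q$ as in Lemma 2.3. Since $\|q-f\|\le\theta\|f\|$ and $\ell/N\le\delta/T$, the error bound there is at most $\delta$ once $T$ is large.

So, with probability at least $1-2n^{-2}$, passing from $Y$ to $Y'$ raises $M_j$ by at least $\delta$ and every other $M_i$ by at most $\delta$. In that case $Y\in A_j(t)$ implies $Y'\in A_j(t+\delta)$. Thus
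$$P_f(A_j(t))\le P_q(A_j(t+\delta))+2n^{-2}.\tag{5.2}$$

*The likelihood ratio.* Let $\nu$ be the number of observations in $U_j$. From $1+u\le e^u$ we get
$$dP_q/dP_f\le\exp(\theta|\nu-n\pi|).$$
Under $P_q$, the count $\nu$ is binomial. Its mean is $O(N)$ and differs from $n\pi$ by at most $\theta n\pi\lesssim\sqrt N$. By (5.1), $|\nu-n\pi|\lesssim\sqrt{N\ell}$ outside a set of $P_q$-probability at most $n^{-2}$. Since $\theta\sqrt{N\ell}\le1$, the likelihood ratio is at most $1+c\,\theta\sqrt{N\ell}$ outside that set. Therefore
$$P_q(A_j(t+\delta))\le\big(1+c\,\theta\sqrt{N\ell}\big)\,P_f(A_j(t+\delta))+n^{-2},\tag{5.3}$$
with $c$ independent of $j$, $t$ and $\delta$.

Combining (5.2) with (5.3) and summing over $j$ gives
$$P(M>t)-P(M>t+\delta)\le c\,\theta\sqrt{N\ell}+3mn^{-2}\lesssim\delta\sqrt{N\ell}.$$
The last step uses $m\lesssim n$ and $\delta\sqrt{N\ell}\ge n^{-1/2}$. $\square$

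### 5.5 Proof of Lemma 3.2

Put $s=(ng^{d+4})^{-1/2}$. By (*A.iv*) there is a constant $T$ such that the set $\Omega$ of samples with $\|\nabla^2\widehat f_g-\nabla^2f\|\le T\epsilon_n$ has $P_f(\Omega)\ge3/4$ for large $n$.

Under any density $p\le\|f\|+1$, the matrix $\nabla^2\widehat f_g(x)$ has mean $\nabla^2(K_g*p)(x)$, and its entries have variance $O(s^2)$ uniformly in $x$. For such $p$, Chebyshev's inequality at each $x$ gives
$$P_p(\Omega)\ge1/2\quad\Longrightarrow\quad\|\nabla^2(K_g*p)-\nabla^2f\|\lesssim\epsilon_n+s.\tag{5.4}$$

*A lower bound for $\epsilon_n$.* We use the classical argument with many alternatives for sup-norm lower bounds (see Tsybakov, 2009, Chapter 2). Let $\psi=\partial_1^2K$, so that $\int\psi=0<\int\psi^2$. In a fixed ball on which $f\ge\lambda/2$, choose $m\asymp1/g$ disjoint cubes $x_k+[-g,g]^d$. For a small constant $\eta>0$ set
$$p_k=f+a\,\psi\Big(\frac{x_k-\cdot}g\Big),\qquad a=\eta\sqrt{\frac{\log(1/g)}{ng^d}}.$$
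Since $a\to0$, the $p_k$ are densities bounded by $\|f\|+1$ for large $n$. The likelihood ratios $L_k=dP_{p_k}/dP_f$ satisfy $E_fL_k=1$ and $E_fL_kL_{k'}=1$ for $k\ne k'$. If $\eta$ is small enough, they also satisfy
$$E_fL_k^2\le(1+ca^2g^d)^n\le g^{-1/2}.$$
Their average therefore has variance $O(g^{1/2})$, and so $m^{-1}\sum_kP_{p_k}(\Omega)\ge3/4-o(1)$. Thus (5.4) applies both to $f$ and to some $p_k$. Subtracting gives
$$\eta\,s\sqrt{\log(1/g)}\int\psi^2=\partial_1^2\big(K_g*(p_k-f)\big)(x_k)\lesssim\epsilon_n+s.$$
As $g\to0$, we conclude that $s\sqrt{\log(1/g)}\lesssim\epsilon_n$.

This has two consequences. First, $(h/g)^{(d+4)/2}=\sqrt{nh^{d+4}}\,s\lesssim\rho_n$, so $h=o(g)$. Second,
$$s\sqrt\ell\lesssim\epsilon_n+\beta_n.\tag{5.5}$$
Indeed, if $g^{d+4}\ge h^d$, then $s\sqrt\ell\le\sqrt{\ell/N}\le\beta_n$. Otherwise $\log(1/g)\gtrsim\log(1/h)\gtrsim\ell$, because $nh^{d+8}\le nh^{d+4}\beta_n^2\to0$.

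*The bound for $W$.* We have $EW=K_h*u-u$ with $u=K_g*f-f$. So $\|EW\|\lesssim h^2(\epsilon_n+s)$ by (3.2) and (5.4). Furthermore,
$$W(x)+B(x)=\frac{h^2}{ng^{d+2}}\sum_i\phi\Big(\frac{x-X_i}g\Big),\qquad\phi=\frac{g^2}{h^2}\,\big(K_{h/g}*K-K\big).$$
The function $\phi$ vanishes outside $[-2,2]^d$, is $O(1)$ by (3.2), and has Lipschitz constant $O(h^{-2})=O(n^2)$. Lemma 2.2 gives $\|W-EW\|\lesssim h^2s\sqrt\ell$ with probability at least $1-n^{-2}$. The assertion now follows from (5.5). $\square$
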